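# Selective linear recurrences: polytopes determine the curse of memory of maximal stable families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reparametrization can make a stable recurrent network less sensitive to its parameters. It is not understood when it can remove the curse of memory, especially for dense, input-dependent transitions. We answer this question for linear recurrences of fixed state dimension whose family of transitions is maximal among those that do not explode. Such a family consists of all the non-expansive matrices of some norm. Let $V$ be the number of vertices a polytope needs to approximate the unit ball within a factor $1+1/T$. We prove that the smallest worst-case sensitivity on sequences of length $T$ is polynomially equivalent to $V\log T$. The minimum is over all parametrizations with a fixed, large enough number of bounded parameters per token. For semialgebraic norms this gives a dichotomy: the curse can be made polylogarithmic if the ball is a polytope, and is at least a power of $T$ otherwise. The upper bound also holds for non-maximal families. It rests on a new inequality: for fixed $d$, maps that preserve a $d$-dimensional polytope with $V$ vertices amplify relative perturbations by at most $\mathrm{poly}(V)\log^{d-1}T$. In particular, softmax-gated blocks of fixed size have polylogarithmic sensitivity. In dimension two or more, no parametrization of DeltaNet transitions with a fixed number of bounded parameters does.

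---

Keeping the dynamics of a recurrent network stable does not make it easy to train. Zucchet and Orvieto [1] showed that hidden states become more and more sensitive to the recurrent parameters as memory grows, even when nothing explodes. They call this the curse of memory. For diagonal recurrences, they found that reparametrization controls the sensitivity to the magnitude of an eigenvalue, but helps much less with its angle. They closed by asking how small recurrent modules can be made more expressive without losing their good optimization properties.

Architectures have since left the setting of that analysis. Transitions now depend on the input [2], and they are often non-diagonal, because diagonal ones limit state tracking [3]. Examples are DeltaNet and its variants [4, 5, 6], softmax mixtures of dense matrices [7], and softmax-normalized blocks [8]. The products that govern these networks are long and do not commute, so the eigenvalues of individual transitions say little about them. Which of these recurrences can be cured by reparametrization, and which cannot?

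We show that the answer is geometric. Section 1 recalls that every family of transitions that does not explode is non-expansive in some norm. Section 2 states our main result: for maximal families in fixed dimension, the best achievable sensitivity is determined, up to polynomial equivalence, by how well polytopes approximate the unit ball. Section 3 presents the perturbation inequality behind the upper bound, and Section 4 applies the results to existing architectures. Complete proofs are in the appendix.

## 1 Stable recurrences and their norms

We consider recurrences $h_t=A_th_{t-1}$ in $\mathbb R^d$, where token $t$ selects $A_t$ from a family $\mathcal A$. We call $\mathcal A$ *stable* if the products $A_t\cdots A_1$ are bounded uniformly over all sequences of all lengths. This is the absence of exploding gradients [9] on every input.

As observed by Rota and Strang [10], the supremum of $|A_t\cdots A_1h|$ over all products, including the empty one, is then a norm in which every transition is non-expansive. If $K$ is its unit ball, then
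$$\mathcal A\subseteq\mathcal M(K):=\{A: AK\subseteq K\}.$$
We write $K^\circ$ for the set of linear forms that are at most $1$ on $K$.

Call a stable family *maximal* if no matrix can be added to it without losing stability. **The maximal families are exactly the sets $\mathcal M(K)$.** One direction follows from the inclusion above. For the other, let $B\notin\mathcal M(K)$ and choose $x\in K$ and $\ell\in K^\circ$ with $\ell(Bx)>1$. The rank-one map $x\ell$ belongs to $\mathcal M(K)$, and the powers of $x\ell B$ explode.

The term "curse of memory" comes from Li et al. [11], and reparametrization as a remedy is studied in [1, 12]. The theory in these works concerns transitions that do not depend on the input. Dubinin et al. [8] prove that their normalized blocks have a bounded forward pass, and compare gate functions empirically.

The closest mathematical results come from complexity theory. Brody and Verbin [13] and Steinberger [14] bounded how well a branching program with $w$ states and $T$ steps can detect the bias of a coin. In the form given by Steinke, Vadhan and Wan [15, Theorem 1.5], the first-order Fourier mass of such a program is at most $O(\log T)^{w-2}$. This is a sensitivity bound for maps of a simplex. Section 3.1 explains why it does not suffice for general norms.

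## 2 The curse of memory under every parametrization

### 2.1 Intuition

Sequences of length $T$ can tell some transitions apart. A parametrization has to place those transitions at distinct parameter values. If there are many of them and few parameters, two must be close, and the sensitivity is large.

For decay rates, it essentially only matters whether $1-\lambda$ changes by a constant factor. There are about $\log T$ distinguishable values, and an exponential parametrization spreads them evenly.

Orthogonal projections of the plane behave differently. Alternating between two lines at angle $\alpha$ loses a fraction of order $\alpha^2$ of the signal per step, so about $\sqrt T$ lines are distinguishable. No rotation and no complex eigenvalue is involved. The number $\sqrt T$ is also the order of the number of vertices a polygon needs to approximate the disc within $1/T$. We will show that this agreement holds for every norm, up to powers and logarithms.

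### 2.2 Measuring the curse

We work in the following setting.

a) **Linear selective recurrences of fixed dimension.** We study the products $A_t\cdots A_1$, measured in the operator norm of $K$. Constants written $C$ or $c$ depend only on $d$ unless stated otherwise, and may change from line to line.

b) **Worst-case inputs.** We consider all sequences of length at most $T$, where $T\ge2$.

c) **Bounded parameters.** Each token is described by $u_t\in[0,1]^p$, for instance a row of an embedding table. Fixing the range excludes the trivial cure of rescaling the parameters.

A *model* is any collection of maps $F_t:([0,1]^p)^t\to\mathbb R^{d\times d}$, $t\le T$. It *covers* $\mathcal A$ if there is an embedding $u:\mathcal A\to[0,1]^p$ such that
$$\big\|F_t(u(A_1),\dots,u(A_t))-A_t\cdots A_1\big\|\le \tfrac1{10}$$
for all $t\le T$ and all $A_1,\dots,A_t\in\mathcal A$. Its *sensitivity* is the least $S$ such that
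$$\|F_t(u_1,\dots,u_t)-F_t(u'_1,\dots,u'_t)\|\le S\max_{s\le t}\|u_s-u'_s\|_\infty$$
for all $t\le T$ and all arguments. We take the maximum over time because a change in shared weights moves all the $u_s$ together.

Internally, a model may be deep or nonlinear and may use any state size. The simplest models are *gates*, for which $F_t=\varphi(u_t)\cdots\varphi(u_1)$ for a single function $\varphi$. We define
$$\Gamma_p(\mathcal A,T):=\inf\{\text{sensitivity of a model with $p$ parameters per token that covers }\mathcal A\}.$$
This is the part of the curse that no reparametrization can remove.

### 2.3 The curse is governed by polytope approximation

Let $V_K(T)$ be the least number of vertices of a centrally symmetric polytope $P$ with $K\subseteq P\subseteq(1+1/T)K$.

**Theorem 1.** *For every $d$ there are constants $c,C>0$ such that the following holds for every norm on $\mathbb R^d$, with unit ball $K$, and every $T\ge2$.*

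1. *For every $p$,*
$$\big(1+10\,\Gamma_p(\mathcal M(K),T)\big)^p\ \ge\ c\,\max\{V_K(T),\log T\}.$$
2. *There is a gate with $2d^2+1$ parameters whose image contains $\mathcal M(K)$ and whose sensitivity is at most $C\,V_K(T)^C(\log T)^d$.*

*Consequently, for fixed $d$ and fixed $p\ge2d^2+1$, as $T\to\infty$,*
$$\log\Gamma_p(\mathcal M(K),T)=\Theta\big(\log V_K(T)+\log\log T\big).$$

The constants do not depend on the norm. Part 1 applies to all models and only uses inputs of period two, while part 2 is achieved by an ordinary linear recurrence. Extra depth, state or nonlinearity therefore cannot change the order of $\log\Gamma_p$.

A set is semialgebraic if it is described by finitely many polynomial inequalities. For such norms, no intermediate behavior occurs.

**Corollary 2.** *Let $K$ be semialgebraic and fix $p\ge2d^2+1$. If $K$ is a polytope, then $\Gamma_p(\mathcal M(K),T)=O(\log^dT)$. Otherwise, $\Gamma_p(\mathcal M(K),T)=\Omega(T^{1/(2p)})$. The implied constants depend on $K$ and $p$.*

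The semialgebraic hypothesis cannot be dropped. The closed convex hull of the points $\pm(\cos2^{-j},\sin2^{-j})$, $j\ge0$, is not a polygon. Yet it has $V_K(T)=O(\log T)$, so its curse is polylogarithmic by Theorem 1.

## 3 Mitigating the curse of memory with polytopes

### 3.1 Signal propagation inside a polytope

The sigmoid has the useful property that its derivative never exceeds the distance of its value to the ends of $[0,1]$. The analogous condition on a perturbation $\Delta$ of a transition $A$ is that $A+\Delta$ and $A-\Delta$ both preserve the state space. The next theorem shows that such perturbations accumulate very slowly in a polytope.

**Theorem 3.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope with at most $V$ vertices, and let $T\ge 2$. Let $A_t,\Delta_t$, for $t\le m\le T$, be affine maps with $(A_t\pm\Delta_t)P\subseteq P$. Let $h_0\in P$ and $h_t=(A_t+\theta\Delta_t)(h_{t-1})$. Then, for every affine $\ell:P\to[-1,1]$,*
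$$\left|\frac{\mathrm d\,\ell(h_m)}{\mathrm d\theta}\Big|_{\theta=0}\right|\ \le\ C\,\big(V^{3d+5}\log T\big)^{d-1}.$$

The maps are affine, so input terms are allowed. The exponent $d-1$ of the logarithm cannot be lowered, already for the simplex [13, 14].

For a fixed polytope, one could lift the dynamics to a Markov chain on the vertices and argue as in [13, 14, 15]. This puts $V$ in the exponent of $\log T$, and the bound is vacuous once $V$ exceeds about $\log T/\log\log T$. Theorem 1 needs $V$ to grow with $T$, so it needs a polynomial dependence on $V$. That dependence is the main technical contribution of this paper.

**Idea of the proof.** We cut time into blocks, each of which ends when it has contracted volumes by a power of $T$. Such a block is nearly singular. If we freeze every other block, the state has to pass repeatedly through polytopes of lower dimension, which allows an induction on $d$. This step is modeled on the width reduction of [13, 14].

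The difficulty is that a block can contain almost $T$ steps, each close to the identity. We show that their perturbations add up to a single relative perturbation of size $\mathrm{poly}(V)\log T$. The tool is the volume of a zonotope built from the vertices. It grows *linearly* with the perturbation, because the mass at a vertex must split in order to move. It is a higher-dimensional relative of the pairwise-distance potential of Braverman, Rao, Raz and Yehudayoff [16].

### 3.2 A gate for every nearly invariant polytope

A softmax over matrices that preserve $P$ satisfies the hypothesis of Theorem 3 up to a factor $2$, since each softmax weight has a bounded logarithmic derivative. One more parameter, which selects the matrices to be mixed, keeps the number of parameters independent of $V$.

**Theorem 4.** *Let $\mathcal A$ be any family of $d\times d$ matrices. Let $P$ be a centrally symmetric $d$-dimensional polytope with $V$ vertices such that $AP\subseteq(1+1/T)P$ for all $A\in\mathcal A$. Then there is a gate with $2d^2+1$ parameters whose image contains $\mathcal A$ and whose sensitivity, in the norm of $P$, is at most $CV^C(\log T)^d$.*

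Maximality is not required here. Part 2 of Theorem 1 follows at once. If $K\subseteq P\subseteq(1+1/T)K$ and $AK\subseteq K$, then $AP\subseteq(1+1/T)P$, and the two norms differ by a factor of at most $3/2$.

## 4 Consequences for recurrent architectures

**State tracking is compatible with a mild curse.** The transition matrices of any automaton with $d$ states are non-expansive in the $\ell_1$ norm. For fixed $d$, Theorem 4 therefore gives a single gate that represents all these automata exactly and has sensitivity $O(\log^dT)$. Diagonal connectivity is not needed to reduce the curse to logarithmic factors.

**Softmax-normalized blocks.** A block of the BD-LRU [8] follows $h_t=A_th_{t-1}+a_t\odot v_t$, where each row of $[A_t,a_t]$ is a softmax. If $h_0$ and the inputs $v_t$ lie in $[-1,1]^d$, the block preserves this cube. Moving all the logits at unit speed changes each weight at most at twice its value. By Theorem 3, each coordinate of $h_T$ then moves at speed $O_d(\log^{d-1}T)$, on every such input sequence. The same bound holds if the softmax ranges over the signed coordinates $\pm h_{t-1,j}$. For $d=1$ the bound does not depend on $T$, in line with the behavior of coupled forget and input gates reported in [1].

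**DeltaNet.** Its transitions form the family $\mathcal D=\{I-zz^\top:|z|\le1\}$. This family is not maximal, but the lower bound adapts to it with explicit constants.

**Proposition 5.** *Let $d\ge2$, use the Euclidean norm, and let $\mathcal A\supseteq\mathcal D$. For all $p$ and $T\ge2$,*
$$\big(1+10\,\Gamma_p(\mathcal A,T)\big)^p\ge(T/2)^{(d-1)/2}.$$
*Moreover, $\Gamma_d(\mathcal D,T)\le4\sqrt{dT}$.*

With $p=d$ parameters, the best exponent of $T$ for DeltaNet thus lies between $\frac12-\frac1{2d}$ and $\frac12$. The lower bound extends to the variants that contain these transitions [5, 6]. All the eigenvalues of matrices in $\mathcal D$ lie in $[0,1]$, so avoiding complex eigenvalues is not enough once transitions depend on the input.

**Precision.** Suppose each transition of $\mathcal M(K)$ is stored as a bit string, and all products of length at most $T$ must be recovered within $1/10$. For fixed $d$ and large $T$, this takes $\Theta(\log V_K(T)+\log\log T)$ bits per transition (Appendix C.1). That is $\Theta(\log\log T)$ for a polytope and $\Theta(\log T)$ for any other semialgebraic ball.

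## 5 Conclusion

Ruling out exploding gradients amounts to choosing a norm. For maximal families of fixed dimension, the same choice decides how much of the curse of memory survives reparametrization. Polyhedral norms allow dense, input-dependent transitions and the tracking of finite automata at a polylogarithmic cost. Every other semialgebraic norm forces a polynomial cost. This gives one answer to the closing question of [1]: a module of fixed size can be made as expressive as stability allows while its sensitivity stays polylogarithmic, provided the stability is enforced by a polytope.

## Limitations

Our results concern worst-case sensitivity. They do not show that training converges, and typical inputs may be much more benign. The constants grow quickly with $d$, and the general gate of Theorem 4 is an existence result rather than a practical design. The lower bounds weaken as $p$ grows, and they are uninformative when $p$ is of order $d\log T$ or more.

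For non-maximal families, we prove that a nearly invariant polytope with few vertices is sufficient. We do not prove that it is necessary. Whether it is necessary for all stable families that are closed under products remains open.

---

# Appendix

## A Signal propagation inside a polytope

### A.1 Notation

We place each polytope $P$ in a hyperplane $\{e=1\}$, where $e$ is a linear form that we call the *mass*. Affine maps then become linear. The span of $P$ carries the norm with unit ball $\mathrm{conv}(P\cup-P)$.

A pair $(A,\Delta)$ of linear maps is *admissible* from $P$ to $P'$ if $(A\pm\Delta)P\subseteq P'$. In that case $AP\subseteq P'$, $e\Delta=0$, and $\|A\|,\|\Delta\|\le1$. A *chain* is a sequence of admissible pairs $(A_t,\Delta_t)$ from $P_{t-1}$ to $P_t$, for $t=1,\dots,m$. Its *derivative* is
$$J=\sum_{t=1}^mA_m\cdots A_{t+1}\,\Delta_t\,A_{t-1}\cdots A_1 .$$

Fix $V\ge2$ and $T\ge2$. Let $\sigma_d$ be the supremum of $\|J\|$ over chains of length at most $T$ whose polytopes have dimension at most $d$ and at most $V$ vertices. Theorem 3 follows from the bound
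$$\sigma_d\le C\,(V^{3d+5}\log T)^{d-1},\tag{1}$$
which we prove by induction on $d$. The induction requires that the polytope may change with time.

Put $k=d+1$. For a polytope $P$ in the hyperplane $\{e=1\}$ of $\mathbb R^k$, let
$$D(P)=\max_{x_1,\dots,x_k\in P}|\det(x_1,\dots,x_k)|.$$
The maximum is attained at vertices. A *frame* on $P$ is a family $w=(w_i)$ containing one nonnegative multiple of each vertex, with total mass $1$. Its *volume* is
$$Z(w)=\sum_{i_1,\dots,i_k}|\det(w_{i_1},\dots,w_{i_k})|.$$
Up to a constant factor, this is the volume of the zonotope generated by $w$. We always have $Z(w)\le D(P)$. If every $w_i$ has mass at least $\mu$, then $Z(w)\ge\mu^kD(P)$.

When $Z(w)>0$, a *leading basis* of $w$ is a subfamily $b_1,\dots,b_k$ that maximizes $|\det b|$. It satisfies $|\det b|\ge Z(w)/V^k$. By Cramer's rule, every $w_i$ has coordinates in $[-1,1]$ in this basis.

### A.2 Useful lemmas

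**Lemma 1 (one step).** *Let $P\subseteq P'$ be $d$-dimensional polytopes with at most $V$ vertices, and let $(I,\Delta)$ be admissible from $P$ to $P'$. Let $w$ be a frame on $P$ with $Z(w)>0$. Then there is a frame $w'$ on $P'$, with the same sum as $w$, such that*

- *$Z(w')=(1+\gamma)Z(w)$ for some $\gamma\ge0$;*
- *in a leading basis of $w$, every off-diagonal entry of $\Delta$ has absolute value at most $V^k\gamma$.*

*Proof.* The vectors $w_i^\pm=(w_i\pm\Delta w_i)/2$ lie in the cone over $P'$. Write each of them as a nonnegative combination of the vertices of $P'$, and collect the terms by vertex. This defines a frame $w'$ with the same sum as $w$. By multilinearity and the triangle inequality,
$$Z(w')\ \ge\ \sum_{i_1,\dots,i_k}\ \sum_{\text{signs}}\big|\det(w_{i_1}^\pm,\dots,w_{i_k}^\pm)\big|.$$
Since $w_i^++w_i^-=w_i$, each inner sum is at least the corresponding term of $Z(w)$.

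Now take a tuple $(i,i,i_3,\dots,i_k)$, whose term in $Z(w)$ vanishes. Its inner sum is at least
$$2\,|\det(w_i^+,w_i^-,w_{i_3},\dots,w_{i_k})|=|\det(w_i,\Delta w_i,w_{i_3},\dots,w_{i_k})|.$$
Hence $\gamma\ge0$, and every determinant of this last form is at most $\gamma Z(w)$.

By Cramer's rule, for $j\ne i$ the coefficient of $b_j$ in $\Delta b_i$ is, up to sign, such a determinant divided by $|\det b|$. Since $|\det b|\ge Z(w)/V^k$, the claim follows. ∎

**Lemma 2 (many steps with bounded volume loss).** *Let $P_0\subseteq\dots\subseteq P_m$ be $d$-dimensional polytopes with at most $V$ vertices, and let $(I,\Delta_t)$ be admissible from $P_{t-1}$ to $P_t$. Assume $D(P_m)\le\Lambda D(P_0)$ with $\Lambda\ge2$. Let $\bar x$ be the mean of the vertices of $P_0$, and let $0<\eta\le1$. Then every $x\in(1-\eta)P_0+\eta\bar x$ satisfies*
$$x\pm\frac1G\sum_{t=1}^m\Delta_tx\in P_m,\qquad\text{where } G=C\,V^{3d+5}\log(\Lambda/\eta).$$

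*Proof.* We find numbers $g_t\ge0$ with $\sum_tg_t\le G$ such that $g_tx\pm\Delta_tx$ lies in the cone over $P_m$. Summing over $t$ then proves the lemma, because $e\Delta_t=0$. The value $g_t=1$ is always valid, by admissibility. We will use the inequality $\min(1,\gamma)\le\log_2(1+\gamma)$ for $\gamma\ge0$.

*Step 1: balanced frames bound $\operatorname{tr}\Delta_t^2$.* Group the times $0,\dots,m$ into runs on which $\lfloor\log_2(D(P_t)/D(P_0))\rfloor$ is constant. There are at most $1+\log_2\Lambda$ runs. Call step $t$ *regular* if $t-1$ and $t$ belong to the same run. At most $\log_2\Lambda$ steps are not regular.

At the first time $s$ of each run, take the frame on $P_s$ with equal masses. Propagate it through the run by Lemma 1, and call the growth rates $\bar\gamma_t$. Its volume starts at $V^{-k}D(P_s)$ or more and never exceeds $2D(P_s)$. Therefore
$$\sum_{t\text{ regular}}\min(1,\bar\gamma_t)\le(1+\log_2\Lambda)\log_2(2V^k).\tag{2}$$

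For a regular step $t$, let $b$ be a leading basis of this frame at time $t-1$. All masses are at most $1$, so for each $i$,
$$\tfrac12V^{-2k}D(P_{t-1})\le|\det b|\le e(b_i)\,D(P_{t-1}).$$
Thus $e(b_i)\ge V^{-2k}/2$. Let $\bar M$ be the matrix of $\Delta_t$ in the basis $b$. The identity $e\Delta_tb_i=0$ gives
$$|\bar M_{ii}|\,e(b_i)\le\sum_{j\ne i}|\bar M_{ji}|\,e(b_j)\le V^k\bar\gamma_t.$$
So every entry of $\bar M$ is at most $\alpha_t:=2V^{3k}\bar\gamma_t$ in absolute value, and
$$\operatorname{tr}\Delta_t^2\le k^2\alpha_t^2.\tag{3}$$

*Step 2: a frame adapted to $x$.* The point $x$ is the sum of a frame on $P_0$ whose masses are all at least $\eta/V$. Propagate this frame from time $0$ to time $m$ by Lemma 1, and call the growth rates $\gamma_t$. Its sum remains $x$. Its volume stays between $(\eta/V)^kD(P_0)$ and $\Lambda D(P_0)$, so
$$\sum_t\min(1,\gamma_t)\le\log_2\big(\Lambda(V/\eta)^k\big).\tag{4}$$

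For a regular step $t$, let $w$ be this second frame at time $t-1$. Let $b$ now be a leading basis of $w$, and let $M$ be the matrix of $\Delta_t$ in this basis. The off-diagonal entries of $M$ are at most $V^k\gamma_t$ in absolute value. The trace does not depend on the basis, so (3) gives
$$\sum_iM_{ii}^2=\operatorname{tr}\Delta_t^2-\sum_{i\ne j}M_{ij}M_{ji}\le k^2\alpha_t^2+k^2V^{2k}\gamma_t^2.$$
Hence every entry of $M$ is at most $k(\alpha_t+V^k\gamma_t)$ in absolute value.

The coordinates of $x=\sum_iw_i$ in the basis $b$ are at most $V$ in absolute value. It follows that $\Delta_tx=\sum_j\zeta_jb_j$ with
$$|\zeta_j|\le g:=k^2V(\alpha_t+V^k\gamma_t).$$
Each $b_j$ is one of the summands of $x$. So $gx\pm\Delta_tx$ is a nonnegative combination of the $w_i$, and it lies in the cone over $P_m$.

*Step 3: summation.* Take $g_t=1$ if $t$ is not regular, and
$$g_t=\min\{1,\ 2k^2V^{3k+1}(\bar\gamma_t+\gamma_t)\}$$
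otherwise. By (2) and (4), $\sum_tg_t\le CV^{3k+2}\log(\Lambda/\eta)$. Finally, $3k+2=3d+5$. ∎

Let $P,P'$ have dimension at most $d$. We call a linear map $B$ with $BP\subseteq P'$ *thin* if either $\dim BP<d$, or $\dim BP=d$ and $D(BP)<T^{-2d}D(P')$.

**Lemma 3 (thin maps are nearly singular).** *If $B$ is thin, there is a linear map $\tilde B$ with $\tilde BP\subseteq P'$, $\dim\tilde BP<d$ and $\|B-\tilde B\|\le CT^{-2}$.*

*Proof.* If $\dim BP<d$, take $\tilde B=B$. Otherwise, by John's theorem, choose affine coordinates in which each of $P$ and $P'$ contains the Euclidean unit ball and is contained in the concentric ball of radius $d$. Write $B(x)=Lx+b$. Then
$$|\det L|=\frac{D(BP)}{D(P)}\le d^dT^{-2d},$$
so the least singular value $\tau$ of $L$ is at most $dT^{-2}$.

Choose a singular $L'$ at Euclidean operator distance $\tau$ from $L$. The map $x\mapsto L'x+b$ sends $P$ into $(1+d\tau)P'$. So $\tilde B(x)=(L'x+b)/(1+d\tau)$ sends $P$ into $P'$, and $|Bx-\tilde Bx|\le d\tau(1+d)$ on $P$. A displacement of Euclidean length at most $1$ is a difference of two points of $P'$, so it has norm at most $2$. This gives the bound. ∎

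### A.3 Proof of Theorem 3

**Dimension one.** Let $\tau_t$ be the length of $A_tP_{t-1}$ divided by that of $P_t$, with $\tau_t=0$ if either is a point. The map $A_t$ contracts vectors of mass zero by the factor $\tau_t$. Each point that is the image of a vertex of $P_{t-1}$ lies within relative distance $1-\tau_t$ of an endpoint of $P_t$. Admissibility therefore gives $\|\Delta_t\|\le2(1-\tau_t)$. Since $\Delta_t$ takes values of mass zero,
$$\|J\|\le2\sum_t(1-\tau_t)\prod_{s>t}\tau_s\le2.$$

**Forming blocks.** Let $d\ge2$ and consider a chain. Cut it greedily into consecutive blocks: a block ends as soon as the product of its maps $A_t$ is thin, or when the chain ends. Let $B_1,\dots,B_r$ be the block products and $B'_1,\dots,B'_r$ the block derivatives. All the $B_j$ with $j<r$ are thin, and
$$J=\sum_jB_r\cdots B_{j+1}B'_jB_{j-1}\cdots B_1.$$

Set $\eta=T^{-2}$ and $\Lambda=T^{2d}$. Let $G\le CV^{3d+5}\log T$ be the corresponding constant of Lemma 2. Define $N_j=(1-\eta)I+\eta\,\bar x_je$, where $\bar x_j$ is the mean of the vertices of the first polytope of block $j$. We claim that
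$$\big(B_jN_j,\ B'_jN_j/(G+1)\big)\text{ is admissible.}\tag{5}$$

This is immediate for a block of one step. Otherwise, number the steps of the block $1,\dots,n+1$. Let $\bar B$ and $\bar B'$ be the product and the derivative of the first $n$ steps. The map $\bar B$ is not thin, so $P_0,\dots,P_n$ have dimension $d$ and $A_1,\dots,A_n$ are invertible.

Put $\Phi_t=A_n\cdots A_{t+1}$. The polytopes $\Phi_tP_t$ are nested, and $D(P_n)\le\Lambda D(\Phi_0P_0)$. The pairs $(I,\Phi_t\Delta_t\Phi_{t-1}^{-1})$ are admissible between consecutive ones. Moreover,
$$\bar B'=\Big(\sum_{t\le n}\Phi_t\Delta_t\Phi_{t-1}^{-1}\Big)\bar B.$$
By Lemma 2, $(\bar BN_j,\bar B'N_j/G)$ is admissible. Claim (5) then follows from the identity
$$(G+1)B_j\pm B'_j=A_{n+1}(G\bar B\pm\bar B')+(A_{n+1}\pm\Delta_{n+1})\bar B.$$

We have $\|N_j\|\le1$ and $\|N_j-I\|\le2\eta$. The original $J$ is a sum of at most $T$ products of maps of norm at most $1$. Inserting the maps $N_j$ therefore changes it by at most $2T^2\eta=2$. Rename the pairs in (5) as $(B_j,\Theta_j)$, and let $J'$ be the derivative of the chain they form. Then
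$$\|J\|\le2+(G+1)\|J'\|.$$
The renamed maps $B_j$ are still thin for $j<r$, because their images have only shrunk.

**Lowering the dimension.** Each term of $J'$ has norm at most $1$. Set aside the terms $j\in\{1,r-1,r\}$, and split the others according to the parity of $j$.

Consider one nonempty parity class $j_0,j_0+2,\dots,j_1$. The maps $B_i$ with $i\in\{j_0-1,j_0+1,\dots,j_1+1\}$ are thin, and none of them is differentiated in these terms. Replace each by the map $\tilde B_i$ of Lemma 3. This changes the sum of these terms by at most $T^2\cdot CT^{-2}=C$.

Let $Q_i$ be the image under $\tilde B_i$ of the first polytope of block $i$. It has dimension at most $d-1$ and at most $V$ vertices. For $j$ in the class, the pair
$$(\tilde B_{j+1}B_j,\ \tilde B_{j+1}\Theta_j)$$
is admissible from $Q_{j-1}$ to $Q_{j+1}$. The modified sum is the derivative of this new chain, composed on each side with a map of norm at most $1$. Its norm is therefore at most $\sigma_{d-1}$.

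Altogether,
$$\sigma_d\le2+(G+1)\,(3+2C+2\sigma_{d-1}).$$
Together with $\sigma_1\le2$, this proves (1). ∎

## B Construction of the gate

We prove Theorem 4. Put $q=d^2$. The polytope $P$ has at most $V^d$ facets. The set $\mathcal M(P)$ is a centrally symmetric polytope in $\mathbb R^q$, defined by one inequality for each vertex and facet of $P$. So it has at most $V^{(d+1)q}$ vertices.

List all $q$-tuples of these vertices as $(E_{i,1},\dots,E_{i,q})$, $i=1,\dots,n$, where $n\le V^C$. By Carathéodory's theorem applied to a facet, every element of $\mathcal M(P)$ equals $\sum_j\pi_jE_{i,j}$ for some $i$ and some $\pi_j\ge0$ with $\sum_j\pi_j\le1$.

**Definition.** Let $L=\log(4qT)$. The parameters are $s\in[\frac12,n+\frac12]$ and $v\in[-L,0]^{2q}$. Let $i$ be the integer of $\{1,\dots,n\}$ nearest to $s$, and set
$$\psi(s,v)=g(s)\sum_{j=1}^q(a_j-a_{q+j})E_{i,j},\qquad a=\mathrm{softmax}(v),\qquad g(s)=\tanh\big(L(1-2|s-i|)\big).$$
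The factor $g$ vanishes at half-integers, so $\psi$ is continuous and piecewise smooth. The gate is $\varphi=\lambda\psi$ with $\lambda=(1+1/T)/(1-1/T)$, after rescaling the parameter box to $[0,1]^{2q+1}$. Note that $\lambda^T\le9$.

**Image.** Let $\rho=1-1/(2T)$. Given $\pi$ as above, put
$$\epsilon=\frac{1-\rho\sum_j\pi_j}{2q}\ge e^{-L},\qquad a_j=\rho\pi_j+\epsilon,\qquad a_{q+j}=\epsilon.$$
These weights sum to $1$ and arise from $v=\log a\in[-L,0]^{2q}$. Taking $s=i$ shows that the image of $\psi$ contains $\rho\tanh(L)\mathcal M(P)$. Since $\tanh L\ge\rho$ and $\rho^2\ge1-1/T$, the image of $\varphi$ contains $(1+1/T)\mathcal M(P)$, and hence $\mathcal A$.

**Sensitivity.** The matrix $\psi$ is a convex combination of the matrices $\pm E_{i,j}$, with weights $a_l(1\pm g)/2$. We have
$$\Big|\frac{\mathrm d}{\mathrm ds}\log(1\pm g)\Big|\le4L,\qquad\|\nabla_v\log a_l\|_1\le2.$$
Move the rescaled parameters at speed at most $1$ in the sup norm. The logarithm of each weight then moves at speed at most $4Ln+2L\le6Ln$. Consequently
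$$\psi\pm\frac{\dot\psi}{6Ln}\in\mathcal M(P).$$

Apply Theorem 3 along the straight segment between two parameter sequences, and integrate. The sensitivity of $\varphi$ is at most
$$9\cdot6Ln\cdot C(V^{3d+5}\log T)^{d-1}\le CV^C(\log T)^d.\qquad∎$$

## C Lower bounds

Take a model of sensitivity $S$ that covers a family $\mathcal A$. Cut $[0,1]^p$ into $N\le(1+10S)^p$ boxes of side at most $1/(10S)$. Group the transitions into $N$ *classes* according to the box that contains $u(A)$. By the triangle inequality:

> (∗) Replacing transitions by others of the same class changes any product of length at most $T$ by at most $3/10$.

We use nothing else about the model, so it suffices to bound $N$ from below.

### C.1 Proof of Theorem 1, part 1

Fix $x_0\in K$ and $\ell_0\in K^\circ$ with $\ell_0(x_0)=1$. For $x\in K$ and $\ell\in K^\circ$, the rank-one maps $W_x=x\ell_0$ and $R_\ell=x_0\ell$ belong to $\mathcal M(K)$. They satisfy $(R_\ell W_x)^mx_0=\ell(x)^mx_0$.

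Partition $K$ into at most $N$ cells according to the class of $W_x$. If $x$ and $y$ are in the same cell, (∗) gives
$$|\ell(x)^m-\ell(y)^m|\le3/10\qquad\text{for all }\ell\in K^\circ\text{ and }1\le m\le T/2.\tag{6}$$

**Slacks are comparable within a cell.** Let $s_\ell(x)=1+1/T-\ell(x)$, which lies in $[1/T,5/2]$. We claim that $s_\ell(y)\le40\,s_\ell(x)$ whenever $x$ and $y$ share a cell.

This is clear if $s:=s_\ell(x)\ge1/16$. Otherwise, take $m=\lfloor1/(4s)\rfloor$, so that $1/(5s)\le m\le T/4$. Then $\ell(x)^m\ge1-ms\ge3/4$. By (6) with exponents $1$ and $m$, we get $\ell(y)>0$ and $\ell(y)^m\ge0.45$. Hence $1-\ell(y)\le0.8/m\le4s$, and $s_\ell(y)\le5s$. This proves the claim.

In particular, the points of the segment $[0,x_0]$ at which $s_{\ell_0}$ equals $41^j/T$, for $0\le j\le\log_{41}T$, lie in different cells. So $N\ge\log_{41}T$.

**From cells to a polytope.** We use Macbeath regions [17]; see [18] for their setting in Hilbert geometry and its link to polytope approximation. For $x\in K$, define the symmetric convex body
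$$E_x=\{z:\ |\ell(z)|\le s_\ell(x)\text{ for all }\ell\in K^\circ\}.$$
It satisfies $x+E_x\subseteq(1+1/T)K$.

Let $Q$ be a nonempty cell, fix $a\in Q$, and put $E=E_a$. The claim gives $Q\subseteq a+40E$, and $E\subseteq40E_y$ for every $y\in Q$. Choose a maximal set of points $y_i\in Q$ whose pairwise differences lie outside $E/(40d)$. The bodies $y_i+E/(80d)$ are disjoint and contained in $a+41E$. Comparing volumes, there are at most $(3280d)^d$ such points.

By Auerbach's lemma, there is a cross-polytope $X$, with $2d$ vertices, such that $E/d\subseteq X\subseteq E$. By maximality of the set of points $y_i$,
$$Q\ \subseteq\ \bigcup_i(y_i+X/40)\ \subseteq\ \bigcup_i(y_i+E_{y_i})\ \subseteq\ (1+1/T)K.$$
Take the convex hull of these cross-polytopes, over all cells, together with their negatives. It is a symmetric polytope between $K$ and $(1+1/T)K$. Therefore
$$V_K(T)\le4d\,(3280d)^d\,N.\qquad∎$$

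**Number of bits.** A code with $b$ bits defines $2^b$ classes that satisfy (∗), so $2^b\ge c\max\{V_K(T),\log T\}$. Conversely, take the gate of Theorem 1, with sensitivity $S$, and round its parameters to a grid of mesh $1/(10S)$. This uses $O(\log V_K(T)+\log\log T)$ bits.

### C.2 Proof of Corollary 2

If $K$ is a polytope, $V_K(T)$ is bounded, and part 2 of Theorem 1 applies.

Suppose $K$ is not a polytope. Klee [19] proved that a convex body is a polytope if all its two-dimensional linear images are polygons. So some planar image $K'$ of $K$ is not a polygon. The set $K'$ is semialgebraic, so its boundary is a finite union of points and analytic arcs. One of these arcs is not a segment, and it contains a compact subarc of positive curvature.

For $y$ on this subarc, let $\ell_y$ be the supporting form of $K'$ with $\ell_y(y)=1$. The cap
$$\{y'\in K':\ \ell_y(y')\ge(1+1/T)^{-1}\}$$
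has diameter $O(T^{-1/2})$, uniformly in $y$. We can therefore find $\Omega(\sqrt T)$ disjoint caps.

Let $K\subseteq P\subseteq(1+1/T)K$. For each $y$, the planar image of $P$ has a vertex at which $\ell_y\ge1$. Dividing that vertex by $1+1/T$ puts it in the cap of $y$. Hence $V_K(T)=\Omega(\sqrt T)$, and part 1 of Theorem 1 concludes. ∎

### C.3 Proof of Proposition 5

**Lower bound.** For a unit vector $z$, let $\Pi_z=I-zz^\top$. Suppose $\Pi_z$ and $\Pi_{z'}$ are in the same class, and let $\alpha$ be the angle between the lines spanned by $z$ and $z'$. Take a unit vector $x$ orthogonal to $z$ in a plane containing $z$ and $z'$. Then
$$(\Pi_z\Pi_z)^mx=x,\qquad(\Pi_z\Pi_{z'})^mx=(\cos\alpha)^{2m}x.$$
With $m=\lfloor T/2\rfloor\ge T/3$, property (∗) gives $(1-\sin^2\alpha)^m\ge0.7$. Hence $\sin^2\alpha\le2/T$.

For $z'$ uniform on the sphere, $\sin^2\alpha$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Its density relative to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so
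$$\Pr[\sin^2\alpha\le\epsilon]\le\epsilon^{(d-1)/2}.$$
The unit vectors of each class are thus contained in a set of measure at most $(2/T)^{(d-1)/2}$. The classes cover the sphere, so $N\ge(T/2)^{(d-1)/2}$.

**Upper bound.** Map $[0,1]^d$ affinely onto $[-1,1]^d$, project onto the unit ball to obtain $z$, and output $I-zz^\top$. Unit speed of the parameters in the sup norm gives $|\dot z|\le2\sqrt d$.

Consider a product of $m\le T$ such matrices $A_t=I-z_tz_t^\top$, and unit vectors $x,y$. Put $x_t=A_t\cdots A_1x$ and $y_t=A_{t+1}\cdots A_my$. Since $|z_t|\le1$,
$$(z_t^\top x_{t-1})^2\le|x_{t-1}|^2-|x_t|^2.$$
So $\sum_t(z_t^\top x_{t-1})^2\le1$, and likewise $\sum_t(z_t^\top y_t)^2\le1$. By the Cauchy–Schwarz inequality, the derivative of $y^\top A_m\cdots A_1x$ is at most
$$2\sqrt d\sum_t\big(|z_t^\top x_{t-1}|+|z_t^\top y_t|\big)\le4\sqrt{dT}$$
in absolute value. Integrating along segments of parameters gives the bound. ∎
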